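# Sum-of-Squares Relaxations Lose a Factor of $n^{k/4-o(1)}$ in Exception-Tolerant Abduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Abduction is the search for a plausible explanation of a given condition. In Juba's formulation, the explanation is a $k$-DNF over $n$ attributes, it is learned from examples, and it may fail on some exceptions. Zhang, Mathew and Juba find an explanation whose failure rate is within a factor $\tilde O(n^{k/2})$ of the best, and ask how far this can be improved.

We prove an unconditional limit for the Sum-of-Squares hierarchy of semidefinite programs. Fix $k$ and $\eta>0$, and let $t$ be any degree up to a small constant times $n$. Then the degree-$t$ relaxation of the natural integer program for abduction can underestimate the failure rate by a factor $(n/t)^{k/4-\eta}$. The gap is $n^{k/4-o(1)}$ at constant degree, and it is still polynomial at degree $n^{0.99}$.

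We also show that no polynomial-time algorithm that outputs a $k$-DNF has ratio $n^{k/4-\eta}$, assuming that noisy random three-variable equations over a large field are hard up to their known refutation threshold. We do not prove a matching upper bound.

## Introduction

To abduce is to propose a circumstance that would account for what we see. If a car will not start, we suspect its battery: batteries often die, and a car with a dead battery rarely starts. Juba (2016) turned these two requirements into a learning task. Given examples and a condition $c$, we seek a formula $h$ that is often true, and under which $c$ is seldom false. The occasions when $h$ holds and $c$ fails are the exceptions to $h$.

Exceptions are what make the task difficult. Suppose the best sufficiently plausible $k$-DNF has error rate $\epsilon^*$. Juba's algorithm achieves $O(n^k\epsilon^*)$. Zhang, Mathew and Juba (2017) reduced the task to a partial version of Red-Blue Set Cover (Carr et al. 2000) and, building on Peleg (2007), achieved $\tilde O(n^{k/2}\epsilon^*)$. The later covering algorithm of Chlamtáč, Makarychev and Vakilian (2023) lowers the exponent to $k/3$.

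Zhang et al. pointed out that the hardness results available to them, for related learning tasks, gave only sub-polynomial ratios (Feldman 2006; Daniely 2016). Chlamtáč et al. (2023) have since shown that Red-Blue Set Cover with $N$ sets is hard within about $N^{1/4}$ under the Hypergraph Dense versus Random Conjecture. Their reduction is from Minimum $k$-Union. For that problem the exponent $1/4$ is supported by Sherali–Adams gaps at roughly logarithmic degree (Chlamtáč, Dinitz and Makarychev 2017; Chlamtáč and Manurangsi 2018). For the stronger Sum-of-Squares hierarchy, the best exponent that we know of for it is $1/18$ (Rajendran 2018). Jones et al. (2023) obtained sharp Sum-of-Squares bounds for a related graph problem, Densest $k$-Subgraph.

In this work we reach the exponent $1/4$ for Red-Blue Set Cover against Sum-of-Squares, with a trade-off that extends to linear degree (Theorem 1). We then obtain the exponent $k/4$ for abduction (Theorem 4). In our instances every $k$-DNF of nonzero plausibility has a high error rate, so accepting a less plausible explanation does not help.

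Our instances encode random linear constraints. The method of fooling Sum-of-Squares with such constraints is due to Grigoriev (2001) and Schoenebeck (2008). It was extended to constraints defined by codes by Tulsiani (2009) and Bhaskara et al. (2012). Kocurek and Manohar (2025) showed that random coefficients from a large field let many more equations escape refutation. We use this effect for constraints that involve many unknowns but have only two degrees of freedom. Having two degrees of freedom keeps the number of sets small, and having many unknowns makes every true cover expensive.

We also give a reduction that applies to all polynomial-time algorithms that output a $k$-DNF, under an assumption about noisy linear equations (Theorem 6). None of our lower bounds applies to algorithms that may output other kinds of hypotheses.

## The Partial Red-Blue Set Cover Problem

In this section we prove the lower bound for the covering problem. The next section carries it over to abduction.

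### Statement of the problem and its relaxations

We are given red elements $R$, blue elements $B$, and a collection $\mathcal S$ of subsets of $R\cup B$. For $\mathcal S'\subseteq\mathcal S$, let $R(\mathcal S')$ and $B(\mathcal S')$ be the red and blue elements that it covers. We wish to cover a $\mu$ fraction of $B$ while minimizing $|R(\mathcal S')|/|B(\mathcal S')|$.

Introduce a Boolean variable $z_S$ for each set and $y_e$ for each element. The ratio $\epsilon$ is achievable exactly when the following program has a solution:

$$z_S\le y_e\quad(e\in S),\qquad y_e\le\sum_{S\ni e}z_S,\tag{1}$$

$$\sum_{e\in B}y_e\ge\mu|B|,\qquad \sum_{e\in R}y_e\le\epsilon\sum_{e\in B}y_e.\tag{2}$$

Consider any program in Boolean variables, and write each of its linear inequalities as $g\ge0$. We call $g$ a *slack*. A *degree-$t$ pseudo-solution* is a linear functional $\tilde{\mathbb E}$ on real polynomials of degree at most $t$, taken modulo the identities $z^2=z$ for all variables, such that

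$$\tilde{\mathbb E}[1]=1\qquad\text{and}\qquad\tilde{\mathbb E}[g_1\cdots g_r f^2]\ge0.$$

The second condition must hold for all slacks $g_1,\dots,g_r$, with $r\ge0$, and all polynomials $f$ with $r+2\deg f\le t$. The degree-$t$ Sum-of-Squares relaxation is the semidefinite program that searches for a pseudo-solution.

**Theorem 1** *For every $\eta>0$ there is a $C$ such that the following holds for all positive integers $N,t$ with $N\ge Ct$. There are an instance with at most $N$ sets and an $\epsilon>0$ such that (1)–(2) has a degree-$t$ pseudo-solution with $\mu=1$, whereas every nonempty $\mathcal S'\subseteq\mathcal S$ satisfies*

$$|R(\mathcal S')|/|B(\mathcal S')|\ge(N/t)^{1/4-\eta}\,\epsilon.$$

### A hard instance

Fix an integer $d\ge3$, a prime $q>d$, and unknowns $X_1,\dots,X_p$ over $\mathbb F_q$. Let

$$\mathcal C=\{(u+ju')_{j=1}^d : u,u'\in\mathbb F_q\}$$

be the set of $q^2$ arithmetic progressions of length $d$. We draw $pq$ independent *constraints*, each of the form

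$$(\lambda_jX_{v_j}+\beta_j)_{j=1}^d\in\mathcal C.$$

Here the $v_j\in[p]$, $\lambda_j\in\mathbb F_q\setminus\{0\}$ and $\beta_j\in\mathbb F_q$ are independent and uniform.

The blue elements are the constraints. The red elements are the pairs $(v,a)\in[p]\times\mathbb F_q$, which we read as "$X_v=a$." For each constraint $b$ and each $w\in\mathcal C$, we form the set consisting of $b$ and the red elements

$$\big(v_j,\,(w_j-\beta_j)/\lambda_j\big),\qquad j=1,\dots,d.$$

We call the $q^2$ sets that contain $b$ its *group*. Altogether there are $pq$ elements of each color and $pq^3$ sets.

An assignment satisfying all the constraints would let us cover $B$ with only $p$ red elements. Our first lemma says that no true cover comes close to this. We state it in a form that we can use again later.

**Lemma 2** *Suppose there are $\nu$ red elements and at most $\nu$ blue elements, and that the sets form independent groups, one for each blue element. Suppose each group has $q^2$ sets, each consisting of that blue element and $d$ independent uniform red elements. Sets in the same group may be dependent. Put $\Lambda=q^{3/(d-2)}$. Then with probability $1-O(1/q)$, every $\mathcal S'$ satisfies $|B(\mathcal S')|\le\Lambda|R(\mathcal S')|$.*

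**Proof:** The inequality is immediate if $\mathcal S'$ is empty or $|R(\mathcal S')|\ge\nu/\Lambda$. So fix $R'\subseteq R$ of size $r\ge1$ with $\rho=r/\nu<1/\Lambda$.

A given group has a set whose red elements all lie in $R'$ with probability at most $q^2\rho^d$. The probability that some $R'$ of size $r$ has $r$ such groups is therefore at most

$$\binom{\nu}{r}^2(q^2\rho^d)^r\le(e^2q^2\rho^{d-2})^r\le(e^2/q)^r.$$

Summing over $r\ge1$ proves the lemma. ∎

The relaxation nevertheless behaves as though a satisfying assignment existed. To say this precisely, call a real function of $X$ a *$K$-local piece* if there is a set $U$ of at most $K$ unknowns such that:

- the function depends only on $U$; and
- it is nonnegative whenever $X$ satisfies every constraint whose unknowns all lie in $U$.

A *$K$-local interpretation* of a program replaces each variable by a 0/1-valued function of at most $K$ unknowns, in such a way that every slack becomes a sum of $K$-local pieces.

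**Lemma 3** *If $q$ is large enough in terms of $d$, then with probability at least $3/4$ the following holds. For all integers $K\ge d$ and $t\ge1$ with*

$$6dKt\,q^{1+8/d}\le p,\tag{3}$$

*every program with a $K$-local interpretation has a degree-$t$ pseudo-solution.*

We prove Lemma 3 in the appendix.

**Proof of Theorem 1:** We take $d$ large in terms of $\eta$, and then $C$ large in terms of $d$. Choose a prime $q$ and an integer $p$ with

$$\tfrac12(N/t)^{1/(4+9/d)}\le q\le(N/t)^{1/(4+9/d)},\qquad p=\lfloor N/q^3\rfloor.\tag{4}$$

There are then at most $N$ sets, and $p\ge tq^{1+9/d}/2$. Hence (3) holds for any fixed $K$ once $C$ is large. Fix an instance for which the conclusions of Lemmas 2 and 3 both hold, and put $\epsilon=1/q$.

We interpret the variables as follows.

- For a blue element $b$, put $y_b=1$.
- For a red element, put $y_{(v,a)}=[X_v=a]$ if $X_v$ occurs in some constraint, and $y_{(v,a)}=0$ otherwise.
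- For a set, put $z_S=\prod_{e\in S}y_e$.

Each of these depends on at most $d$ unknowns. So does $y_e-z_S$ for $e\in S$, and it is nonnegative everywhere.

Next consider the second inequality of (1). If $y_e$ is identically zero, its slack is a sum of variables $z_S$. Otherwise choose a constraint $b(e)$: take $e$ itself if $e$ is blue, and a constraint involving $X_v$ if $e=(v,a)$. When $X$ satisfies $b(e)$, some set in its group has $z_S=1$, and that set contains $e$ if $y_e=1$. Thus

$$\sum_{S\ni e,\ S\ni b(e)}z_S\ \ge\ y_e\qquad\text{whenever $X$ satisfies }b(e).\tag{5}$$

The difference of the two sides is a $d$-local piece, and so is each remaining $z_S$ in the slack.

Finally, both slacks in (2) are nonnegative constants, because $\sum_{e\in R}y_e$ is a constant that is at most $p=\epsilon|B|$. Lemma 3 now supplies the pseudo-solution.

By Lemma 2, every nonempty $\mathcal S'$ has ratio at least $1/\Lambda=q^{1-3/(d-2)}\epsilon$. By (4), this is at least $(N/t)^{1/4-\eta}\epsilon$ for our choices of $d$ and $C$. ∎

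## Using the Hard Instance for Exception-Tolerant Abduction

We now turn a covering instance into a distribution over examples. We first recall the task.

### The abduction task and its program

We are given examples $x^{(1)},\dots,x^{(m)}$ drawn independently from a distribution $D$, a condition $c$, and an alphabet of $n$ attributes that explanations may use. A $k$-DNF is a disjunction of *terms*, each a conjunction of at most $k$ literals on this alphabet. The *plausibility* of $h$ is $\Pr[h=1]$, and its *error* is $\Pr[c=0\mid h=1]$.

Given $\mu$, let $\epsilon^*$ be the least error of a $k$-DNF of plausibility at least $\mu$. An algorithm has ratio $\alpha$ if, with high probability, it returns a $k$-DNF of plausibility at least $(1-\gamma)\mu$ and error at most $\alpha\epsilon^*$. Here $\gamma\le1/3$ is a fixed tolerance.

The corresponding program has a variable $z_T$ for each term and a variable $y_j$ for each example:

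$$z_T\le y_j\quad\text{if }T(x^{(j)})=1,\qquad y_j\le\sum_{T:\,T(x^{(j)})=1}z_T,\tag{6}$$

$$\sum_jy_j\ge\mu m,\qquad \sum_{j:\,c(x^{(j)})=0}y_j\le\epsilon\sum_jy_j.\tag{7}$$

### Analysis of the relaxation for abduction

We can now state our main theorem.

**Theorem 4** *For every $k\ge1$ and $\eta>0$ there is a $C$ such that the following holds for all positive integers $n,t$ with $n\ge Ct$. There are a distribution $D$, a condition $c$, and an $\epsilon>0$ such that, with probability at least $1-1/n$ over a sample of any size $m\ge n^k\ln n$:*

1. *The program (6)–(7) has a degree-$t$ pseudo-solution with $\mu=1/6$.*
2. *Every $k$-DNF of nonzero plausibility has error at least $(n/t)^{k/4-\eta}\epsilon$, both under $D$ and on the sample.*

To define $D$, take a covering instance with at most $\lfloor n/k\rfloor$ sets. Divide the alphabet into $k$ blocks, each with one attribute for every set. Spare attributes are assigned to blocks and regarded as empty sets. We *write* an element $e$ in a block by giving the value 1 to exactly those attributes whose sets contain $e$. The condition $c$ is one further attribute, outside the alphabet.

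An example is of one of three kinds, each with probability $1/3$.

- **Blue.** Write an independent uniform blue element in each block, and put $c=1$.
- **Red.** Write an independent uniform red element in each block, and put $c=0$.
- **Guard.** Fill a uniformly chosen block with zeros and the other blocks with uniform random bits, and put $c=0$.

Call a term *transversal* if it has one positive literal from each block. The guards make every other satisfiable term costly. Call the covering instance *$L$-balanced* if every $\mathcal S'$ satisfies

$$|B(\mathcal S')|/|B|\le L\,|R(\mathcal S')|/|R|.$$

**Lemma 5** *If the covering instance is $L$-balanced, with $L\ge1$, then every $k$-DNF $h$ of nonzero plausibility has error at least $1/(3k(2L)^k)$ under $D$.*

**Proof:** Discard the unsatisfiable terms of $h$. Suppose some remaining term is not transversal. Then it has no positive literal in some block. A guard that zeroes this block satisfies the term with probability at least $2^{-k}$. So $\Pr[h=1,\ c=0]\ge1/(3k2^k)$, which is enough.

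Now suppose all terms are transversal, so that no guard satisfies $h$. Let $\pi_i$ be the probability that $h$ holds when we write independent uniform red elements in the first $i$ blocks and independent uniform blue elements in the others.

Fix every block but the $i$th. Then $h$ becomes a disjunction of attributes of block $i$, which is a subcollection of $\mathcal S$. Applying balance and averaging over the other blocks gives $\pi_{i-1}\le L\pi_i$. Hence $\pi_0\le L^k\pi_k$, and the error is

$$\frac{\pi_k}{\pi_0+\pi_k}\ge\frac1{1+L^k}.\qquad∎$$

**Proof of Theorem 4:** Use the instance from the proof of Theorem 1 with $N=\lfloor n/k\rfloor$. Take $d$ large in terms of $k$ and $\eta$, and then take $C$ large. In particular, (3) holds with $K=kd$. Since $|R|=|B|$, the instance is $\Lambda$-balanced. Put $\epsilon=4/q^k$.

*The sample.* We track the number of examples generated from each $k$-tuple of red elements and from each $k$-tuple of blue elements. Since $pq^3\le n$, each of these counts has mean

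$$\frac{m}{3(pq)^k}\ge\frac{q^{2k}\ln n}{3}.$$

We also track the number of guards that satisfy each satisfiable non-transversal term. Each of these counts has mean at least $m/(3k2^k)$.

By the Chernoff bound, a count with mean $M$ lies outside $[M/2,2M]$ with probability at most $2e^{-M/8}$. There are $O(n^k)$ counts. So for large $C$, all of them are within a factor 2 of their means with probability at least $1-1/n$. We assume this from now on.

*Part 2.* Lemma 5 bounds the error under $D$. On the sample, each of the two cases in its proof loses at most a factor 4. In both settings the error is therefore at least

$$\frac1{12k(2\Lambda)^k}=\frac{q^{k(1-3/(d-2))}}{48k\,2^k}\,\epsilon.$$

By (4), this is at least $(n/t)^{k/4-\eta}\epsilon$ for large $d$ and $C$.

*Part 1.* We give a $kd$-local interpretation, using the functions $y_e$ and $z_S$ from the proof of Theorem 1.

- If $T$ is transversal and names sets $S_1,\dots,S_k$ of the instance, put $z_T=\prod_iz_{S_i}$. For any other term, put $z_T=0$.
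- If example $j$ was generated from $(e_1,\dots,e_k)$, put $y_j=\prod_iy_{e_i}$. For a guard, put $y_j=0$.

A transversal term is false on guards. It holds on the example generated from $(e_1,\dots,e_k)$ exactly when $e_i\in S_i$ for all $i$. So the first slack in (6) is nonnegative everywhere and depends on at most $kd$ unknowns.

For the second slack in (6), we may assume that $y_j$ is not identically zero. Separate out the terms whose $i$th set is in the group of $b(e_i)$ for every $i$. Their sum is the product, over $i$, of the left sides of (5). It is therefore at least $y_j$ whenever $X$ satisfies $b(e_1),\dots,b(e_k)$. This sum minus $y_j$ is a $kd$-local piece, and so is each remaining $z_T$.

At least $m/6$ examples are blue, and they have $y_j=1$. Hence $\sum_jy_j-m/6$ is a sum of pieces.

For the last slack, put $W=2m/(3(pq)^k)$, so that $Wp^k=\epsilon m/6$. The slack equals

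$$\epsilon\Big(\sum_jy_j-\frac m6\Big)+\Big(Wp^k-\sum_{j:\,c(x^{(j)})=0}y_j\Big).$$

We have just dealt with the first bracket. For the second, use the identity

$$p^k=\sum_{(v_1,a_1),\dots,(v_k,a_k)}\ \prod_{i=1}^k[X_{v_i}=a_i].$$

Each red tuple generates at most $W$ examples, so the second bracket is a nonnegative combination of these products. Lemma 3 now gives the pseudo-solution. ∎

### A toy example

A small case shows what the multipliers $\lambda_j$ are for. Let $q=5$ and $d=3$. Consider the two constraints that $(X_1,X_2,X_3)$ and $(\lambda X_1,X_2,X_3+1)$ are arithmetic progressions. They read

$$X_1-2X_2+X_3=0,\qquad \lambda X_1-2X_2+X_3=-1.$$

Each contributes one blue element and 25 sets.

If $\lambda=1$, subtracting the equations gives $0=-1$. This is a short proof that three red elements cannot suffice to cover both blue elements. If $\lambda=2$, the same subtraction gives only $X_1=4$, and the assignment $(4,0,1)$ satisfies both constraints.

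Thus a refutation needs more than a collection of constraints that overlap. Their coefficients must also cancel, and each cancellation has probability about $1/q$. This is what lets us place each unknown in about $dq$ constraints.

## Hardness for Polynomial-Time Algorithms

So far we have considered one family of relaxations. We now give a conditional bound for every efficient algorithm that outputs a $k$-DNF.

Let $q$ be prime, and take unknowns $X_a,Y_b,Z_v$ for $a,b,v\in[q]$. Draw $M=\lceil q^{2-\theta}\rceil$ independent equations

$$\lambda X_a+\lambda'Y_b+Z_v=\beta,$$

with uniform indices and uniform nonzero coefficients. In the *random* case, each $\beta$ is uniform. In the *planted* case there is a uniform hidden assignment, and each $\beta$ is independently the correct value with probability $1/2$ and uniform otherwise.

**Assumption.** *For every fixed $\theta\in(0,1)$, no randomized algorithm running in time polynomial in $q$ distinguishes the two cases with constant advantage for all large $q$.*

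This is a large-field version of the assumptions of Feige (2002) and Alekhnovich (2003), with more equations than they allow. Its density lies just below the refutation threshold identified by Kocurek and Manohar (2025), which is about $q^2$ for these parameters.

**Theorem 6** *Under the Assumption, for every $k\ge1$ and $\eta>0$ there is a constant $\mu>0$ such that no polynomial-time algorithm for $k$-DNF abduction at plausibility $\mu$ has ratio $n^{k/4-\eta}$.*

**Proof:** Choose $d\ge3$ so large that $\delta=3/(d-2)+2/d$ satisfies $k\delta<4\eta$, and let $\theta=1/d^2$.

Call a pair $(a,b)$ *rich* if at least $d$ equations use it. The expected number of rich pairs is $\Theta(q^{2-1/d})$, and changing one equation changes the number by at most one. By the bounded differences inequality, there are at least $q^{2-2/d}$ rich pairs with probability $1-o(1)$.

We build a covering instance whose blue elements are the rich pairs and whose red elements are $[q]\times\mathbb F_q$. For each rich pair, keep its first $d$ equations. For each $(u,u')\in\mathbb F_q^2$, form the set consisting of the pair and the red elements

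$$(v_j,\ \beta_j-\lambda_ju-\lambda_j'u'),\qquad j=1,\dots,d.$$

There are at most $q^4$ sets. Form $D$ as before, with $n=kq^4$. We can sample from it in polynomial time.

In the random case, condition on the indices $a,b$ of all the equations. Lemma 2 then applies with $\nu=q^2$, so the instance is $q^\delta$-balanced with probability $1-o(1)$. By Lemma 5, every $k$-DNF of nonzero plausibility has error $\Omega(q^{-k\delta})$.

In the planted case, with probability $1-o(1)$, at least a $2^{-d-1}$ fraction of the rich pairs have all $d$ kept equations correct. For each such pair, take the set given by the hidden values of $X_a$ and $Y_b$. These sets cover only red elements that agree with the hidden assignment, which make up a $1/q$ fraction of $R$.

Consider the disjunction of all transversal terms over these sets. It has plausibility at least $\mu=2^{-k(d+1)}/3$ and error at most $q^{-k}/(3\mu)$. An algorithm with ratio $n^{k/4-\eta}$ would therefore return a $k$-DNF of plausibility at least $2\mu/3$ and error $O(q^{-4\eta})$.

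Since $4\eta>k\delta$, we can distinguish the two cases. We run the algorithm for its allotted time, and estimate the plausibility and error of its output from polynomially many fresh examples. This contradicts the Assumption. ∎

## Conclusions and Open Problems

We have shown that constant-degree Sum-of-Squares relaxations lose a factor $n^{k/4-o(1)}$ in exception-tolerant abduction, and that a polynomial loss persists up to degree $n^{1-\Omega(1)}$. Under the Assumption, the same exponent constrains every polynomial-time algorithm that outputs a $k$-DNF. In that case the exponent $k/2$ of Zhang, Mathew and Juba is within a factor two of the best possible.

We have not determined the exact exponent. The best published algorithm achieves $k/3$, and the interval between $k/4$ and $k/3$ remains. Our instances also give no such gap for Minimum $k$-Union, since a single group is a large family of sets with a small union.

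Finally, one may allow explanations that are not $k$-DNFs. For the related task of agnostically learning disjunctions, unrestricted hypotheses permit ratio $n^{1/3+o(1)}$ in polynomial time (Awasthi, Blum and Sheffet 2010). They also permit essentially optimal error in time $2^{\tilde O(n^{1/3})}$ (Diakonikolas, Kane and Ren 2025). Our distributions are easy for such learners, because their positive examples can be memorized. We do not know whether unrestricted hypotheses permit ratio $n^\eta$ in polynomial time for every $\eta>0$.

## Appendix: Analysis of the Random Linear System

We now prove Lemma 3. The dual code $\mathcal C^\perp$ consists of the $w\in\mathbb F_q^d$ with $\sum_jw_j=\sum_jjw_j=0$. Since $q>d$, these two conditions are independent on any set of $r\ge2$ positions. Hence exactly $q^{r-2}$ dual words are supported within such a set, and every nonzero dual word has weight at least 3.

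A *combination* $W=(w_b)_b$ assigns a dual word to every constraint. Its *size* is the number of nonzero $w_b$. Writing $\mathbf e_v$ for the $v$th unit vector, define

$$A(W)=\sum_{b,j}w_{b,j}\lambda_{b,j}\,\mathbf e_{v_{b,j}}\in\mathbb F_q^p,\qquad \beta(W)=\sum_{b,j}w_{b,j}\beta_{b,j}.$$

Both maps are linear. The constraints used by $W$ imply the equation $\langle A(W),X\rangle=-\beta(W)$. Write $|a|$ for the number of nonzero entries of a vector $a$, and put $s_0=p/q^{1+8/d}$.

**Lemma 7** *If $q$ is large enough in terms of $d$, then with probability at least $3/4$, every combination $W$ of size $s$ with $1\le s\le s_0$ has $|A(W)|>s/d$.*

**Proof:** Fix $W$ of size $s$. Let $T$ be its total number of nonzero entries, so that $3s\le T\le ds$. Put $\rho=sq/p$, which is at most $q^{-8/d}$.

The $T$ entries are attached to independent uniform unknowns. The probability that exactly $\ell$ distinct unknowns occur is at most

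$$2^T(T/p)^{T-\ell}\le(2d)^T(\rho/q)^{T-\ell}.$$

An unknown that occurs only once has a nonzero coefficient in $A(W)$. So $|A(W)|\le s/d$ is possible only if $\ell\le(T+s/d)/2$, and in that case $T-\ell\ge5s/4$.

Given the unknowns, their coefficients are independent, and each vanishes with probability at most $1/(q-1)$. The probability that at most $s/d$ of them are nonzero is thus at most

$$2^T(q-1)^{s/d-\ell}\le4^Tq^{s/d-\ell}.$$

So each possible value of $\ell$ contributes at most $(8d)^Tq^{s/d-T}\rho^{5s/4}$ to the probability that $|A(W)|\le s/d$.

We now take a union bound. There are:

- at most $\binom{pq}{s}\le(eq^2/\rho)^s$ choices of the $s$ constraints;
- at most $2^{ds}$ choices of the supports of their dual words;
- at most $q^{T-2s}$ choices of the dual words, given the supports; and
- at most $2^{ds}$ values of $\ell$.

The probability of a violation of size $s$ is therefore at most

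$$\big(e(32d)^dq^{1/d}\rho^{1/4}\big)^s\le\big(e(32d)^dq^{-1/d}\big)^s.$$

For large $q$, the sum over $s\ge1$ is at most $1/4$. ∎

The remainder follows the construction of Grigoriev (2001) and Schoenebeck (2008).

**Proof of Lemma 3:** Assume the conclusion of Lemma 7. Put $\Delta=s_0/(3d)$. By (3) we have $\Delta\ge2Kt$, and in particular $s_0\ge3$.

Call a combination *small* if its size is at most $s_0/3$. Lemma 7 has two consequences.

- **(a)** If $W$ has size at most $s_0$ and $|A(W)|\le\Delta$, then $W$ is small.
- **(b)** Two small combinations with the same image under $A$ are equal.

Call $a\in\mathbb F_q^p$ *derivable* if $a=A(W)$ for a small $W$.

Let $\omega=e^{2\pi i/q}$ and $\chi_a(X)=\omega^{\langle a,X\rangle}$. The *width* of a function of $X$ is the largest $|a|$ in its expansion in the $\chi_a$. Width is subadditive under products, and a function of $K$ unknowns has width at most $K$. Define a linear functional $E$ on functions of width at most $\Delta$ by

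$$E[\chi_a]=\begin{cases}\omega^{-\beta(W)}&\text{if }a=A(W)\text{ for a small }W,\\0&\text{otherwise.}\end{cases}$$

This is well defined by (b). We have $E[1]=1$. Since $E[\chi_{-a}]=\overline{E[\chi_a]}$, the functional is real on real functions. We need two further properties.

*Squares are nonnegative.* Among the vectors with $|a|\le\Delta/2$, say that $a\sim a'$ if $a-a'$ is derivable. By (a), this is an equivalence relation. Choose a representative $a_0$ in each class. By (a) and (b), any $a,a'$ in the class of $a_0$ satisfy

$$E[\chi_{a-a'}]=E[\chi_{a-a_0}]\,\overline{E[\chi_{a'-a_0}]}.$$

Hence, for $f=\sum_af_a\chi_a$ of width at most $\Delta/2$,

$$E[|f|^2]=\sum_{a_0}\Big|\sum_{a\sim a_0}f_aE[\chi_{a-a_0}]\Big|^2\ge0.\tag{8}$$

*Constraints hold.* Let $\mathbf 1_b$ be the indicator that $X$ satisfies $b$. It is the average of $\omega^{\beta(W)}\chi_{A(W)}$ over the combinations $W$ that use no constraint other than $b$.

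Take such a $W$, and a vector $a$ with $|a|\le\Delta-d$. By (a), the vector $a$ is derivable if and only if $a+A(W)$ is. In either case $E[\chi_a\,\omega^{\beta(W)}\chi_{A(W)}]=E[\chi_a]$. Therefore

$$E[f\,\mathbf 1_b]=E[f]\qquad\text{for every $f$ of width at most }\Delta-d.\tag{9}$$

Now take a $K$-local interpretation of a program. Define $\tilde{\mathbb E}$ on polynomials of degree at most $t$ by substituting the interpretation and applying $E$. The substituted polynomial has width at most $Kt$. The identities $z^2=z$ are respected, since the substituted functions are 0/1-valued.

Consider $g_1\cdots g_rf^2$ with $r+2\deg f\le t$. Expand each slack into pieces. It suffices to show that $E[gf^2]\ge0$ when $g$ is a product of $r$ pieces.

Let $U$ be the union of the sets of unknowns of these pieces, so that $|U|\le rK$. Multiply $g$ by $\mathbf 1_b$ for each constraint $b$ lying within $U$, one at a time. At every step the product depends only on $U$, so its product with $f^2$ has width at most $Kt\le\Delta-d$. By (9), these multiplications do not change the value of $E[gf^2]$.

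At the end, $g$ has become a function of $U$ that is nonnegative everywhere. It therefore equals $\phi^2$ for a real function $\phi$ of $U$. The function $\phi f$ has width at most $Kt\le\Delta/2$, so (8) gives

$$E[gf^2]=E[(\phi f)^2]\ge0.\qquad∎$$
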